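# A direct proof of bounded convergence for the adaptive multiple-try Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Note.** The label FB refers to the supplement to Fontaine and Bédard (2022). Its main result, FB Theorem 3.2, establishes the bounded convergence (containment) condition for the adaptive multiple-try Metropolis (aMTM) algorithm. We reprove it as Theorem 3.2. The argument consists of the four short propositions of Section 3.1 and uses only elementary measure theory and topology. We also prove diminishing adaptation (FB Theorem 3.1) and the ergodicity that follows from the two conditions. No proof relies on a cited result.

## 1. Details on the aMTM algorithm

### 1.1. Transitions

Let $\pi$ be a probability density on $\mathbb R^d$ that vanishes off its support $\mathcal X$, and let $\lambda$ be Lebesgue measure. Open sets are taken relative to $\mathcal X$, so that $\lambda(U)>0$ for every nonempty open $U$. The parameter $\theta$ ranges over a subset $\Theta$ of a Euclidean space. All functions and kernels are jointly measurable.

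From a state $x$, the transition $P_\theta$ draws $K$ possibly dependent candidates $y^{(k)}$ with marginal densities $q_\theta^{(k)}(\cdot|x)$. It selects one with probability proportional to the finite, non-negative weights $w_\theta^{(k)}(y^{(k)}|x)$. The chain stays put if all weights vanish or if the selected point lies outside $\mathcal X$.

Fix $k$ and $\theta$. Let $W_{x,y}$ be the probability of selecting candidate $k$ when the state is $x$ and that candidate equals $y$. It is a random variable, as the other candidates are drawn from their conditional law. The shadow points provide an independent variable $W'_{y,x}$ with the law of $W_{y,x}$, and the move is accepted with probability

$$
\alpha=\min\left\{1,\frac{\pi(y)\,q_\theta^{(k)}(x|y)\,W'_{y,x}}{\pi(x)\,q_\theta^{(k)}(y|x)\,W_{x,y}}\right\}.
$$

The candidate is thus both selected and accepted with probability $A_\theta^{(k)}(y|x)=\mathbb E[W_{x,y}\,\alpha]$. For $x,y\in\mathcal X$, this gives

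$$
\pi(x)\,q_\theta^{(k)}(y|x)\,A_\theta^{(k)}(y|x)
=\mathbb E\min\left\{\pi(x)\,q_\theta^{(k)}(y|x)\,W_{x,y},\ \pi(y)\,q_\theta^{(k)}(x|y)\,W'_{y,x}\right\}.
\tag{S1}
$$

With $a_\theta=\sum_{k=1}^K A_\theta^{(k)}q_\theta^{(k)}$ and $R_\theta(x)=1-\int_{\mathcal X}a_\theta(y|x)\,\mathrm dy$, the transition is

$$
P_\theta(\mathrm dy|x)=a_\theta(y|x)\,\mathrm dy+R_\theta(x)\,\delta_x(\mathrm dy).
\tag{S2}
$$

### 1.2. Adaptation

An *adaptive chain* is a process $(X_n,\theta_n)$ in $\mathcal X\times\Theta$, adapted to a filtration $(\mathcal F_n)$, such that $X_{n+1}$ has law $P_{\theta_n}(\cdot|X_n)$ given $\mathcal F_n$. Writing $\|\mu\|_{\mathrm{TV}}=\sup_B|\mu(B)|$, we set

$$
\begin{aligned}
\Delta_n(x,\theta)&=\|P_\theta^n(\cdot|x)-\pi\|_{\mathrm{TV}},\\
M_\varepsilon(x,\theta)&=\inf\{n\geqslant1:\Delta_n(x,\theta)\leqslant\varepsilon\},\\
D_n&=\sup_{x\in\mathcal X}\|P_{\theta_{n+1}}(\cdot|x)-P_{\theta_n}(\cdot|x)\|_{\mathrm{TV}}.
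\end{aligned}
$$

*Bounded convergence* means that $\{M_\varepsilon(X_n,\theta_n)\}_{n\geqslant0}$ is bounded in probability for each $\varepsilon>0$. *Diminishing adaptation* means that $D_n\to0$ in probability.

### 1.3. Conditions

The following conditions concern every $k=1,\dots,K$.

- **(C1)** $\mathcal X$ is connected and $\Theta$ is compact. The numbers $\pi(x)$, $q_\theta^{(k)}(x|x)$ and $w_\theta^{(k)}(y|x)$ are positive for $x,y\in\mathcal X$ and $\theta\in\Theta$.
- **(C2)** $A_\theta^{(k)}(y|x)$ is continuous in $(x,y,\theta)\in\mathcal X^2\times\Theta$.
- **(C3)** Either $q_\theta^{(k)}(y|x)$ is continuous in $(x,y,\theta)$, or there are $\delta,\varepsilon_0>0$, independent of $\theta$, with $q_\theta^{(k)}(y|x)>\varepsilon_0$ whenever $\|x-y\|_2<\delta$.
- **(C4)** For each compact $C\subseteq\mathcal X$, some integrable function $q^+$ on $\mathcal X$ satisfies $q_\theta^{(k)}(y|x)\leqslant q^+(y)$ for $x\in C$, $y\in\mathcal X$ and $\theta\in\Theta$.

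These conditions cover the setting of FB Theorem 3.2. Condition (C1) follows from the compactness assumed there and the hypotheses of FB Proposition 3.2. Conditions (C2) and (C4) follow from the hypotheses of FB Lemma 3.5, which asks for a single $q^+$ valid for all $x$. The first alternative of (C3) holds for the Gaussian proposals of the aMTM algorithm. FB use it in proving their Corollary 3.1 without listing it, and Remark 3.3 shows that some such condition is necessary.

## 2. Details on earlier proofs

**Pointwise convergence and continuity** FB first show that each $P_\theta$ is ergodic from every starting point. This requires irreducibility, aperiodicity and Harris recurrence, and rests on the theory in Nummelin (1984) and Tierney (1994). They then study the continuity of all iterated densities and of $\Delta_n$, in order to apply the Dini argument of Craiu et al. (2015, Proposition 23).

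This two-stage plan goes back to Roberts and Rosenthal (2007), and Rosenthal and Yang (2018) relax its continuity requirements. Chotard (2026, Proposition 2) also follows it, taking the ergodicity of each kernel as a hypothesis. Forré (2026, Theorem A) gives a self-contained convergence criterion for a single kernel. That criterion addresses the first stage but leaves uniformity in $(x,\theta)$ to be proved.

**Global minorization** For Gaussian proposals on a compact support, one can apply Doeblin's argument to the whole space; see Haario, Saksman and Tamminen (2001) and Laitinen and Vihola (2024). This does not give FB Theorem 3.2 in full. Take $K=1$, standard Gaussian increments, and $\pi$ uniform on $\{(u,v):u\geqslant0,\ 0\leqslant v\leqslant e^{-u}\}$. FB's conditions on the transition hold with $q^+\equiv1$, yet $\sup_x\Delta_n(x)\geqslant\sup_xR(x)^n=1$ for every $n$.

**The present argument** We obtain convergence and its uniformity from one estimate. A lower bound on $a_\theta$ gives a minorization on large sets. An upper bound on $a_\theta$ keeps nearly all the mass in such a set at every time. Both bounds are uniform, and so is the resulting contraction. Recurrence theory, the Markov chain convergence theorem, iterated densities and Dini's theorem are no longer needed. The individual devices are known and are credited in the remarks below; the contribution is their use to remove both stages.

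## 3. Proofs

### 3.1. Results on MTM transitions

Conditions (C1)–(C4) are assumed throughout this section.

**Proposition 3.1.** *Each $P_\theta$ leaves $\pi$ invariant. Moreover, each $x\in\mathcal X$ has an open neighbourhood $U$ and a constant $c_U>0$ such that*

$$
a_\theta(z|y)\geqslant c_U,\qquad y,z\in U,\ \theta\in\Theta.
\tag{S3}
$$

*Proof.* The right side of (S1) is symmetric in $(x,y)$. Summing over $k$ gives $\pi(x)a_\theta(y|x)=\pi(y)a_\theta(x|y)$. By (S2), $\pi P_\theta$ therefore has density $\pi(1-R_\theta)+\pi R_\theta=\pi$.

Taking $y=x$ in (S1) and using (C1), we get $A_\theta^{(1)}(x|x)=\mathbb E\min\{W_{x,x},W'_{x,x}\}>0$. A continuous function that is positive on the compact set $\{(x,x)\}\times\Theta$ is bounded away from zero on $U\times U\times\Theta$ for a small enough neighbourhood $U$ of $x$. This applies to $A^{(1)}$ by (C2). The same lower bound holds for $q^{(1)}$ under either alternative of (C3). Since $a_\theta\geqslant A_\theta^{(1)}q_\theta^{(1)}$, we obtain (S3). □

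Call a nonempty open set $S$ *uniformly small* if there are $m\geqslant1$ and $c>0$ such that

$$
P_\theta^m(B|x)\geqslant c\,\lambda(B)\qquad\text{for all } x\in S,\ \theta\in\Theta\text{ and Borel }B\subseteq S.
\tag{S4}
$$

Then $0<c\lambda(S)\leqslant1$. Iterating (S4) shows that it also holds for $jm$ steps, with constant $c\,(c\lambda(S))^{j-1}$. The sets $U$ in (S3) are uniformly small with $m=1$.

**Proposition 3.2.** *Every compact subset of $\mathcal X$ lies in a uniformly small set.*

*Proof.* Let $S$ and $T$ be uniformly small sets that intersect. By passing to a common multiple of the numbers of steps, we may use the same $(m,c)$ for both. For $z\in S\cap T$ and $B\subseteq S\cup T$, splitting $B$ into $B\cap S$ and $B\setminus S$ gives $P_\theta^m(B|z)\geqslant c\lambda(B)$. Hence, for $x\in S\cup T$,

$$
P_\theta^{2m}(B|x)\geqslant P_\theta^m(S\cap T|x)\,c\lambda(B)\geqslant c^2\lambda(S\cap T)\,\lambda(B).
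$$

As $\lambda(S\cap T)>0$, the union $S\cup T$ is uniformly small.

Fix $x_0\in\mathcal X$ and let $G$ be the union of all uniformly small sets containing $x_0$. This set is open and nonempty. If $x$ lies in its closure, the neighbourhood $U$ from (S3) meets one such set $S$, and so $x\in U\cup S\subseteq G$. Thus $G$ is also closed, and $G=\mathcal X$ by connectedness. A compact set is covered by finitely many of these sets. They all contain $x_0$, so their union is uniformly small. □

***Remark* 3.1.** Detailed balance for MTM is due to Liu, Liang and Wong (2000), with extensions in Casarin, Craiu and Leisen (2013) and FB Proposition 3.1. Chaining local moves is the usual way to show that compact sets are small; see Roberts and Tweedie (1996). FB Proposition 3.2 uses chaining to prove irreducibility.

**Proposition 3.3.** *For every compact $C\subseteq\mathcal X$ and every $\eta>0$, there is a compact $C'\subseteq\mathcal X$ whose complement $B=\mathcal X\setminus C'$ satisfies*

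$$
\pi(B)\leqslant\eta\qquad\text{and}\qquad P_\theta^n(B|x)\leqslant\eta,\qquad n\geqslant0,\ x\in C,\ \theta\in\Theta.
$$

*Proof.* On a set $U$ from (S3), we have $1-R_\theta\geqslant c_U\lambda(U)$. Finitely many such sets cover $C$, so there is $\rho\in(0,1]$ with $R_\theta(x)\leqslant1-\rho$ on $C\times\Theta$.

Take $q^+$ from (C4) and put $h_L=\max\{Kq^+-L\pi,0\}$. Since $\pi>0$ on $\mathcal X$, dominated convergence provides $L\geqslant1$ with $\int_{\mathcal X}h_L\,\mathrm d\lambda\leqslant\rho\eta/2$. Choose a compact $C'\supseteq C$ so large that $L\pi(B)\leqslant\rho\eta/2$. In particular, $\pi(B)\leqslant\eta$.

For $x\in C$, we have $a_\theta(\cdot|x)\leqslant Kq^+\leqslant L\pi+h_L$. Conditioning on the first step and using $\pi P_\theta^n=\pi$, we find

$$
\begin{aligned}
P_\theta^{n+1}(B|x)&=R_\theta(x)P_\theta^n(B|x)+\int_{\mathcal X}P_\theta^n(B|y)\,a_\theta(y|x)\,\mathrm dy\\
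&\leqslant(1-\rho)P_\theta^n(B|x)+L\pi(B)+\int_{\mathcal X}h_L\,\mathrm d\lambda\\
&\leqslant(1-\rho)P_\theta^n(B|x)+\rho\eta.
\end{aligned}
$$

Since $P_\theta^0(B|x)=0$, the claim follows by induction. □

**Proposition 3.4.** *For every compact $C\subseteq\mathcal X$ and every $\eta>0$, there are $m\geqslant1$ and $\beta\in(0,1)$ such that*

$$
\Delta_{jm}(x,\theta)\leqslant\eta+(1-\beta)^j,\qquad j\geqslant0,\ x\in C,\ \theta\in\Theta.
\tag{S5}
$$

*Proof.* Take $C'$ from Proposition 3.3 and a uniformly small $S\supseteq C'$ from Proposition 3.2, with constants $(m,c)$. Let $\nu=c\lambda(\cdot\cap S)$ and $\beta=\nu(\mathcal X)$. Decreasing $c$ if needed, we have $\beta\in(0,1)$.

Fix $(x,\theta)\in C\times\Theta$, abbreviate $\Delta_n=\Delta_n(x,\theta)$, and consider the Jordan decomposition

$$
P_\theta^n(\cdot|x)-\pi=\sigma_+-\sigma_-.
$$

Both parts have mass $\Delta_n$. Because $\sigma_+\leqslant P_\theta^n(\cdot|x)$ and $\sigma_-\leqslant\pi$, each gives mass at most $\eta$ to $\mathcal X\setminus S$. By (S4),

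$$
\sigma_\pm P_\theta^m\geqslant\sigma_\pm(S)\,\nu\geqslant(\Delta_n-\eta)\,\nu.
$$

The two measures $\sigma_\pm P_\theta^m-(\Delta_n-\eta)\nu$ are therefore non-negative, whatever the sign of $\Delta_n-\eta$. Each has mass $\Delta_n-\beta(\Delta_n-\eta)$. By invariance, their difference is $P_\theta^{n+m}(\cdot|x)-\pi$, so $\Delta_{n+m}$ is at most this common mass. In other words,

$$
\Delta_{n+m}-\eta\leqslant(1-\beta)(\Delta_n-\eta).
$$

Iterating from $\Delta_0\leqslant1$ gives (S5). □

***Remark* 3.2.** The last proof is Doeblin's argument with an error term. The closest earlier treatment we know is Forré (2026, Section 1.3). For a single kernel, it truncates densities at a multiple of $\pi$, propagates that bound by invariance, and applies an overlap estimate to the two Jordan parts. Daeijavad and Asoodeh (2026) combine local contraction with tail bounds under warm starts.

### 3.2. Results on adaptive MCMC

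The next result is due to Roberts and Rosenthal (2007). It plays no part in Theorems 3.1 and 3.2, and we prove it only to make Corollary 3.1 self-contained. We use conditional expectations, in the spirit of the mixingale arguments of Haario, Saksman and Tamminen (2001).

**Proposition 3.5.** *Suppose that an adaptive chain with $\pi$-invariant transitions satisfies bounded convergence and diminishing adaptation. Then $\|\mathbb P(X_n\in\cdot)-\pi\|_{\mathrm{TV}}\to0$. Moreover, $N^{-1}\sum_{n<N}f(X_n)\to\pi f$ in probability for every bounded measurable $f$.*

*Proof.* It suffices to consider $0\leqslant f\leqslant1$. Fix $n$ and $m$, and set $Z_j=(P_{\theta_n}^{m-j}f)(X_{n+j})$ for $0\leqslant j\leqslant m$. For $j<m$,

$$
\left|\mathbb E[Z_{j+1}|\mathcal F_{n+j}]-Z_j\right|
=\left|(P_{\theta_{n+j}}-P_{\theta_n})P_{\theta_n}^{m-j-1}f(X_{n+j})\right|
\leqslant\sum_{i=n}^{n+m-1}D_i.
$$

Since $Z_m=f(X_{n+m})$ and $|Z_0-\pi f|\leqslant\Delta_m(X_n,\theta_n)$, telescoping yields

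$$
\mathbb E\left|\mathbb E[f(X_{n+m})|\mathcal F_n]-\pi f\right|
\leqslant e_{m,n}:=\mathbb E\Delta_m(X_n,\theta_n)+m\sum_{i=n}^{n+m-1}\mathbb ED_i.
\tag{S6}
$$

By invariance, $\Delta_m$ is non-increasing in $m$. The first term of $e_{m,n}$ is thus at most $\varepsilon+\mathbb P(M_\varepsilon(X_n,\theta_n)>m)$ for every $\varepsilon>0$. Also $\mathbb ED_i\to0$, because $D_i\leqslant1$. Hence $\lim_m\limsup_ne_{m,n}=0$. As $e_{m,n}$ does not depend on $f$, convergence in total variation follows from (S6).

For $g=f-\pi f$ and $l\geqslant i+m$, conditioning on $\mathcal F_{l-m}$ gives $|\mathbb E[g(X_i)g(X_l)]|\leqslant e_{m,l-m}$. Therefore,

$$
\mathbb E\left(\frac1N\sum_{n<N}g(X_n)\right)^2\leqslant\frac{2m}N+\frac2N\sum_{n<N}e_{m,n}.
$$

Let $N\to\infty$ and then $m\to\infty$. □

### 3.3. Results on the aMTM algorithm

#### 3.3.1. Diminishing adaptation

The algorithm updates its parameter by $\theta_{n+1}=\theta_n+\gamma_{n+1}H_{\theta_n}(\Xi_n)$, where $\gamma_n\to0$ and $\Xi_n$ collects the variables drawn at that iteration. Case (i) below contains FB Theorem 3.1. Case (ii) shows that, on a compact support, continuity can replace the Lipschitz estimates.

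**Theorem 3.1.** *Suppose that $\sup_{\theta,\xi}\|H_\theta(\xi)\|_2<\infty$. Diminishing adaptation holds in either of the following cases.*

*(i) There is $\ell<\infty$ with $\|P_\theta f-P_{\theta'}f\|_\infty\leqslant\ell\|f\|_\infty\|\theta-\theta'\|_2$ for all $\theta,\theta'$ and all bounded measurable $f$.*

*(ii) $\mathcal X$ and $\Theta$ are compact, the $q_\theta^{(k)}(y|x)$ are jointly continuous, and (C2) and (C4) hold.*

*Proof.* We have $\|\theta_{n+1}-\theta_n\|_2\leqslant\gamma_{n+1}\sup\|H\|_2\to0$. In case (i), taking indicators for $f$ gives $D_n\leqslant\ell\|\theta_{n+1}-\theta_n\|_2$. In case (ii), (S2) gives

$$
\|P_\theta(\cdot|x)-P_{\theta'}(\cdot|x)\|_{\mathrm{TV}}\leqslant\int_{\mathcal X}|a_\theta(y|x)-a_{\theta'}(y|x)|\,\mathrm dy.
$$

The integrand is continuous and dominated by $Kq^+$. The integral is therefore continuous, hence uniformly continuous, on the compact set $\mathcal X\times\Theta^2$. It vanishes when $\theta=\theta'$, so $D_n\to0$. □

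The uniform continuity argument in case (ii) also appears in Chotard (2026, Proposition 3).

#### 3.3.2. Bounded convergence

**Theorem 3.2.** *Assume (C1)–(C4). Every adaptive MTM chain for which $\{X_n\}_{n\geqslant0}$ is bounded in probability satisfies the bounded convergence condition.*

*Proof.* Let $\varepsilon,\varepsilon'>0$. Since $\mathcal X$ is closed, there is a compact $C\subseteq\mathcal X$ with $\mathbb P(X_n\notin C)\leqslant\varepsilon'$ for all $n$. Proposition 3.4 with $\eta=\varepsilon/2$ provides $N\geqslant1$ such that $\Delta_N\leqslant\varepsilon$ on $C\times\Theta$. Hence, for all $n$,

$$
\mathbb P\left(M_\varepsilon(X_n,\theta_n)>N\right)\leqslant\mathbb P(X_n\notin C)\leqslant\varepsilon'.\qquad\square
$$

**Corollary 3.1.** *Under the conditions of Theorems 3.1 and 3.2, the law of $X_n$ converges to $\pi$ in total variation, and the weak law of large numbers holds for bounded measurable functions.*

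*Proof.* Proposition 3.1 and the two theorems supply the hypotheses of Proposition 3.5. □

***Remark* 3.3.** Condition (C3), which is implicit in FB, cannot simply be omitted. Take $K=1$, $\mathcal X=\Theta=[0,1]$, $\pi$ uniform and constant weights. Put $t(\theta)=\theta$ for $\theta>0$ and $t(0)=1$. Let the proposed increment be uniform on $[-1,1]$ with probability $t(\theta)$, and uniform on $[-3,-2]\cup[2,3]$ otherwise.

Then $A_\theta\equiv1$ on $\mathcal X^2$, the function $q^+\equiv1/2$ is an envelope, and each proposal is locally positive with its own constants. However, $\Delta_n(x,\theta)=(1-t(\theta)/2)^n$, so bounded convergence fails along $\theta_n=1/(n+1)$.

***Remark* 3.4.** Theorem 3.2 is more general than FB Theorem 3.2. The global envelope in FB forces $\lambda(\mathcal X)<\infty$, because local positivity bounds $q^+(y)\geqslant q_\theta^{(k)}(y|y)$ away from zero. The local condition (C4) also allows Gaussian random walks on all of $\mathbb R^d$. If the eigenvalues of their covariances lie in $[s,s']\subset(0,\infty)$, one may take $q^+(y)=s^{-d/2}\exp\{-\operatorname{dist}(y,C)^2/(2s')\}$.
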